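# Late Zeros of Continuous Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Chonev, Ouaknine, and Worrell reduced the Continuous Skolem Problem to its time-bounded version for differential equations with one rationally independent frequency, or with two such frequencies and simple characteristic roots. We study how long one may have to wait for a zero outside these cases. For every power of two $d\ge 8$ we construct a linear differential equation with integer data of size polynomial in $d$, purely imaginary characteristic roots, and $d$ independent frequencies. Its solution has infinitely many positive zeros, and the first is at least *triply exponential* in $d$. With two independent frequencies and repeated roots, the first positive zero can already be doubly exponential in the input size at order 9. We also show that the bounded problem is NP-hard with one independent frequency at order 11, and at order 15 if the roots must be simple. All results are unconditional.

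## 1 Introduction

The Continuous Skolem Problem is the scalar form of the question of whether a linear flow meets a hyperplane. One is given an interval $I\subseteq\mathbb R_{\ge0}$ with rational endpoints, an equation

$$f^{(n)}+a_{n-1}f^{(n-1)}+\dots+a_0f=0, \tag{1}$$

and the values $f(0),\dots,f^{(n-1)}(0)$. The coefficients and initial values are real algebraic, and the task is to decide whether $f$ vanishes somewhere in $I$. The problem was studied by Bell, Delvenne, Jungers, and Blondel [3]. As far as we know its decidability is open, even for bounded $I$.

The *frequencies* of (1) are the imaginary parts of its characteristic roots. Their *rank* is the dimension of their span over $\mathbb Q$. Chonev, Ouaknine, and Worrell [5] proved the bounded problem decidable under Schanuel's Conjecture, without a complexity bound. They reduced the unbounded problem to the bounded one in rank one, and in rank two when the roots are simple. They also showed that a decision procedure for rank two in general would compute the Diophantine-approximation types of all real algebraic numbers.

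The most direct way to extend their reduction would be to find a *horizon*: a time, depending only on the input size, before which a zero must occur if one occurs at all. Our main result, Theorem 5, gives equations of rank $d$ and size polynomial in $d$ and $\log B$ whose solutions change sign infinitely often but are positive for

$$0<t<\exp\big(B^{\,c\,2^{d/2}}\big).$$

Here $d\ge8$ is a power of two, $B\ge10$ is an integer, and $c>0$ is an absolute constant. Thus a horizon for inputs of size $N$ must be at least $\exp\exp\exp(N^{\varepsilon})$ for some $\varepsilon>0$. The same delay occurs when comparing the probabilities of two states of a continuous-time Markov chain.

The closest earlier result that we know is due to D'Costa, Lefaucheux, Neumann, Ouaknine, and Worrell [6]. They bound the time for a discrete linear system to escape a compact semi-algebraic set, and show that a doubly exponential dependence on the dimension is necessary. Their example combines a rotation with a doubly exponentially small target, defined by repeated powering. We borrow the repeated powering.

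The third exponential comes from admitting only times that encode *units* of a number field. These times are logarithmically sparse, and Baker's Theorem shows that they approach the target only at a logarithmic rate. The link between units and simultaneous approximation goes back to Cassels and Swinnerton-Dyer [4] and Peck [10]; see Dhanda and Haynes [7] for a recent treatment. Here the unit condition, the repeated powering, and the target are all enforced by the sign of one exponential polynomial of polynomial order.

We then consider equations of fixed order. In Section 4 we show that a small variation of the order-9 family used for hardness in [5] has doubly exponential first zeros. In Section 5 we prove NP-hardness at fixed order and in rank one. The NP-hardness result of [3], which concerns nonnegativity, lets both the order and the rank grow. By contrast, the bounded Skolem Problem for linear recurrence sequences can be solved in randomised polynomial time at every fixed order [1].

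Our bounds on first zeros concern where zeros lie. They do not imply undecidability, nor a lower bound for algorithms that establish the existence of a zero without locating it. We prove no matching upper bound.

## 2 Mathematical Background

An *integer equation* is an equation (1) with integer coefficients and integer initial values, all written in binary.

### 2.1 A Real Cyclotomic Field

Let $d=2k\ge8$ be a power of two. Put

$$\beta_m=2\cos\frac{m\pi}{2d}\quad(0\le m<d),\qquad \omega_0=1,\qquad \omega_m=\beta_m\quad(1\le m<d).$$

The field $K=\mathbb Q(\beta_1)$ is totally real of degree $d$. Its ring of integers is $\mathbb Z[\beta_1]$ [11, Proposition 2.16], which has basis $\omega_0,\dots,\omega_{d-1}$. The Galois group $G$ is abelian and consists of the maps

$$\sigma_a:\beta_m\mapsto2\cos\frac{am\pi}{2d}\qquad(a\text{ odd},\ 1\le a<2d).$$

Each $\sigma_a$ fixes $\beta_0=2$ and acts on $\beta_1,\dots,\beta_{d-1}$ as a signed permutation.

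The involution $\iota=\sigma_{2d-1}$ sends $\beta_m$ to $(-1)^m\beta_m$. It therefore fixes the quartic subfield

$$F=\mathbb Q(\beta_{d/4})=\mathbb Q(2\cos(\pi/8)),$$

which does not depend on $d$. Writing $\rho_j=\sigma_{2j+1}$, we partition $G$ into the pairs $\{\rho_j,\iota\rho_j\}$ for $0\le j<k$. Note that $\rho_0=\mathrm{id}$.

We will use the identity

$$\sum_{m=0}^{d-1}\beta_m\,\sigma(\omega_m)=\begin{cases}2d&\text{if }\sigma=\mathrm{id},\\0&\text{otherwise.}\end{cases}\tag{2}$$

To verify it, let $S(u)=\sum_{m=1}^{d-1}\cos(um\pi/d)$. For $\sigma=\sigma_a$ the left side equals $2+2S(\frac{a-1}2)+2S(\frac{a+1}2)$. Now $S(0)=d-1$, while for $0<u\le d$ we have $S(u)=0$ if $u$ is odd and $S(u)=-1$ if $u$ is even.

For $\sigma\in G$ define

$$L_\sigma(t)=\sum_{m=0}^{d-1}\sigma(\omega_m)\sin(\beta_mt).$$

When all the angles $\beta_mt$ are close to multiples of $2\pi$, these functions measure the conjugates of an algebraic integer.

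**Lemma 1.** *Let $t\in\mathbb R$ and $p_0,\dots,p_{d-1}\in\mathbb Z$. Put $\xi=\sum_mp_m\omega_m$, $\phi_m=\beta_mt-2\pi p_m$, and $\Phi=\max_m|\phi_m|$. Then:*

1. *$|2\pi\xi-2dt|\le2d\Phi$.*
2. *For $\sigma\ne\mathrm{id}$, both $|L_\sigma(t)|$ and $2\pi|\sigma(\xi)|$ are at most $2d\Phi$, and $|L_\sigma(t)+2\pi\sigma(\xi)|\le d\Phi^3/3$.*
3. *$\Phi=O\big(|\phi_0|+\max_{\sigma\ne\mathrm{id}}|\sigma(\xi)|\big)$, with a constant depending only on $d$.*

*Proof.* By (2), the sum $\sum_m\sigma(\omega_m)\phi_m$ equals $2dt-2\pi\xi$ for $\sigma=\mathrm{id}$, and equals $-2\pi\sigma(\xi)$ otherwise. Items 1 and 2 follow from $|\sigma(\omega_m)|\le2$, $|\sin\phi|\le|\phi|$, and $|\sin\phi-\phi|\le|\phi|^3/6$.

The matrix $(\sigma(\omega_m))_{\sigma,m}$ is invertible. So by (2), the $d-1$ linear forms $\sum_m\sigma(\omega_m)\phi_m$ with $\sigma\ne\mathrm{id}$ vanish simultaneously only on the line spanned by $(\beta_m)_m$. Since $\beta_0\neq0$, these forms and $\phi_0$ are linearly independent. This gives Item 3. ∎

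### 2.2 Units

Let $V\subset\mathbb R^G$ be the hyperplane of vectors with coordinate sum zero. By Dirichlet's unit theorem, the vectors $(\log\sigma(u))_{\sigma\in G}$, for totally positive units $u$ of $K$, form a lattice $\Lambda$ of full rank in $V$.

**Lemma 2.**

1. *There is a totally positive unit $u$ with $u\cdot\iota(u)=1$ such that the numbers $u_j=\rho_j(u)$ satisfy $u_1>1$ and $u_{j+1}>u_j^2$ for $1\le j\le k-2$.*
2. *There are a sequence of positive reals $\lambda\to0$ and totally positive units $U_\lambda$ such that $U_\lambda\sim\lambda^{1-d}$ and $\sigma(U_\lambda)\sim\lambda$ for all $\sigma\neq\mathrm{id}$.*

*Proof.* For $v\in V$ put $x_j=v_{\rho_j}-v_{\iota\rho_j}$. The conditions $x_1>0$ and $x_{j+1}>2x_j$ define an open cone in $V$. It is non-empty, since we may take $v_{\rho_j}=-v_{\iota\rho_j}=3^j$. Hence it contains the point of $\Lambda$ associated with some unit $\epsilon$, and $u=\epsilon/\iota(\epsilon)$ satisfies Item 1.

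For Item 2, let $w\in V$ have coordinate $d-1$ at $\mathrm{id}$ and $-1$ elsewhere. The group $V/\Lambda$ is compact, so $rw\to0$ in $V/\Lambda$ along some sequence of integers $r\to\infty$. Take $\lambda=e^{-r}$, and let $U_\lambda$ correspond to a lattice point nearest to $rw$. ∎

### 2.3 Transcendence Theory

We need the following case of Baker's Theorem [2, Theorem 3.1].

**Theorem 3 (Baker).** *Given positive real algebraic numbers $\alpha_1,\dots,\alpha_r$, there is a constant $c_0$ such that, for all integers $n_1,\dots,n_r$, the sum $\sum_j n_j\log\alpha_j$ is either zero or has absolute value at least $\max(2,|n_1|,\dots,|n_r|)^{-c_0}$.*

We apply it only in the fixed field $F$, so the resulting constant is independent of $d$.

**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Let $\eta$ be a unit of $F$ whose images under the three non-trivial automorphisms of $F$ lie in $(0,1)$. If $\eta',\eta''$ are the images under two different non-trivial automorphisms, then*

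$$|\log(\eta'/\eta'')|\ge(2+\log|\eta|)^{-c_1}.$$

*Proof.* Exactly one of the four images of $\eta$ has absolute value greater than $1$. Hence $\eta$ lies in no proper subfield of $F$, and $\eta'\ne\eta''$.

Fix fundamental units $\epsilon_1,\epsilon_2,\epsilon_3$ of $F$ and write $\eta=\pm\prod_j\epsilon_j^{n_j}$. The logarithms of the absolute values of all four images lie in $[-\log|\eta|,\log|\eta|]$, so $|n_j|=O(\log|\eta|)$. Apply Theorem 3 to

$$\log(\eta'/\eta'')=\sum_jn_j\log|\epsilon_j'/\epsilon_j''|\neq0$$

for each of the three pairs of automorphisms, and enlarge the exponent to absorb the implied constant. ∎

## 3 The Unbounded Case

The main result of the paper is the following.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Given a power of two $d\ge8$ and an integer $B\ge10$, one can compute, in time polynomial in $d$ and $\log B$, an integer equation of order $O(d^7)$ with solution $f$ such that:*

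1. *the characteristic roots lie on the imaginary axis and have multiplicity three, and the frequencies have rank $d$;*
2. *$f(t)>0$ whenever $0<t<\exp\big(B^{\,c\,2^{d/2}}\big)$;*
3. *$f$ changes sign at arbitrarily large times.*

The three items are proved in Lemmas 6, 7, and 8 respectively.

### 3.1 The Construction

Put $\kappa=(2\pi)^d/(2d)$, so that $\kappa>10^5$, and compute an integer $C$ with $\frac43\kappa\le C\le\frac32\kappa$. Write $s=\sin 2t$. Where $s\ne0$, define

$$y_j=\frac{L_{\rho_j}(t)}{s}\quad(1\le j<k),\qquad z_j=\frac{L_{\iota\rho_j}(t)}{s}\quad(0\le j<k),$$

and

$$\begin{aligned}E(t)={}&4B^2z_1^2+4\sum_{j=1}^{k-2}y_j^4z_{j+1}^2+(4+y_{k-1}^2)\sum_{j=1}^{k-1}(y_jz_j-1)^2\\&+s^{-6}\sum_{m=0}^{d-1}(1-\cos\beta_mt)^4+C^{-2}t^2s^{2d-2}z_0^2+ts^d.\end{aligned}\tag{3}$$

All six terms are nonnegative for $t\ge0$. Suppose that $E\le1$. Informally, the first three terms make $y_{k-1}$ doubly exponentially large and hold each product $y_jz_j$ correspondingly close to $1$. The fourth makes the approximations in Lemma 1 accurate. The last two force the algebraic integer $\xi$ in that lemma to be a unit.

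Define

$$f(t)=C^2s^6\,(E(t)-1).$$

The factor $C^2s^6$ clears all denominators. Thus $f$ is a polynomial with integer coefficients in $t$, $s$, the functions $L_\sigma$, and $\sum_m(1-\cos\beta_mt)^4$, and it is defined for all $t$.

If $t>0$ and $s=0$, then $t$ is a multiple of $\pi/2$. Since $\beta_1$ is irrational, we obtain

$$f(t)\ge C^2(1-\cos\beta_1t)^4>0\qquad(t>0,\ s=0).\tag{4}$$

**Lemma 6.** *The function $f$ solves an integer equation of order $O(d^7)$ that satisfies Item 1 of Theorem 5 and can be computed in time polynomial in $d$ and $\log B$.*

*Proof.* Let $\Omega$ be the set of numbers $\sum_mn_m\beta_m$ with $n_m\in\mathbb Z$, $|n_0|\le2d+4$, and $\sum_{m\ge1}|n_m|\le6$. It has $O(d^7)$ elements and spans $K$ over $\mathbb Q$. Expanding (3) shows that $f$ is a linear combination of functions $t^je^{i\nu t}$ with $j\le2$ and $\nu\in\Omega$. So $f$ solves the equation with characteristic polynomial

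$$\chi(x)=x^3\prod_{\nu\in\Omega,\ \nu>0}(x^2+\nu^2)^3.$$

The set $\Omega$ consists of algebraic integers and is stable under $G$ and under negation. Hence $\chi\in\mathbb Z[x]$.

The even derivatives of $L_\sigma$ vanish at $0$, and the odd ones are

$$L_\sigma^{(2j+1)}(0)=(-1)^j\sum_m\sigma(\omega_m)\beta_m^{2j+1}.$$

Each $\tau\in G$ commutes with $\sigma$, fixes the summand with $m=0$, and permutes $\beta_1,\dots,\beta_{d-1}$ up to sign. Each sign occurs to the even power $2j+2$, so $\tau$ fixes the sum. Being an algebraic integer, the sum lies in $\mathbb Z$.

The same reasoning applies to $\sum_m(1-\cos\beta_mt)^4$, since cosine is even. By the Leibniz rule, every derivative of $f$ at $0$ is an integer.

Finally, $|\nu|=O(d)$ for all $\nu\in\Omega$. The coefficients of $\chi$ and the initial values can therefore be computed by exact arithmetic in $\mathbb Z[\beta_1]$, using numbers of $d^{O(1)}+O(\log B)$ bits. ∎

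### 3.2 Absence of Early Zeros

**Lemma 7.** *If $t>0$ and $f(t)\le0$, then $\log t\ge B^{\,c\,2^k}$, where $c=1/(16c_1)$.*

*Proof.* By (4) we have $s\ne0$. Thus $E(t)\le1$, and each term of (3) is at most $1$.

**Step I: repeated squaring.** The third term of (3) gives $|y_jz_j|\ge\frac12$ for $j\ge1$. The first term then gives $|y_1|\ge B$, and the second gives

$$|y_{j+1}|\ge\frac1{2|z_{j+1}|}\ge y_j^2\qquad(1\le j\le k-2).$$

Write $R=|y_{k-1}|$. Since $B\ge10$ and $k\ge4$,

$$R\ge B^{2^{k-2}}\ge100d^2.\tag{5}$$

Returning to the third term, we get

$$|y_jz_j-1|\le1/R\qquad(1\le j<k).\tag{6}$$

**Step II: passing to an algebraic integer.** Choose integers $p_m$ such that $|\beta_mt-2\pi p_m|\le\pi$, and adopt the notation of Lemma 1. Since $1-\cos\phi\ge2\phi^2/\pi^2$ on $[-\pi,\pi]$, the fourth term of (3) gives $\Phi\le3|s|^{3/4}$. By Lemma 1, every $|y_j|$ and $|z_j|$ is at most $6d|s|^{-1/4}$. In particular,

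$$|s|^{1/4}\le6d/R\le0.06/d.\tag{7}$$

Combining these upper bounds with $|y_jz_j|\ge\frac12$ gives

$$|L_\sigma(t)|\ge\frac{|s|^{5/4}}{12d}\qquad(\sigma\notin\{\mathrm{id},\iota\}).$$

On the other hand, Lemma 1 gives

$$|L_\sigma(t)+2\pi\sigma(\xi)|\le9d|s|^{9/4}\qquad(\sigma\ne\mathrm{id}).\tag{8}$$

For $\sigma\notin\{\mathrm{id},\iota\}$ it follows that $-2\pi\sigma(\xi)/L_\sigma(t)$ differs from $1$ by at most

$$108d^2|s|\le108d^2(6d/R)^4\le1/R,$$

where we used (7) and (5). Together with (6), this yields

$$\rho_j(\xi)\cdot\iota\rho_j(\xi)=\Big(\frac s{2\pi}\Big)^2e^{\delta_j},\qquad|\delta_j|\le\frac6R\qquad(1\le j<k).\tag{9}$$

In particular, $\xi\ne0$.

**Step III: $\xi$ is a unit.** By (7) we have $\Phi<10^{-3}d^{-3}$, and so $|\sigma(\xi)|<10^{-3}$ for all $\sigma\ne\mathrm{id}$. The norm of $\xi$ is a non-zero integer, whence $|\xi|\ge10^{3(d-1)}$. Item 1 of Lemma 1 now gives

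$$t\ge e^2d,\qquad 2\pi|\xi|\le2.01\,dt.\tag{10}$$

Bound $|\xi|$ by (10), $|\iota(\xi)|$ by (8), and the remaining conjugates by (9). Since $\sum_j|\delta_j|\le3d/R\le0.004$, we obtain

$$|N_{K/\mathbb Q}(\xi)|\le\frac{1.01}{\kappa}\Big(t|s|^{d-1}|z_0|+9d|s|^{1/4}\,ts^d\Big).$$

The last two terms of (3) give $t|s|^{d-1}|z_0|\le C$ and $ts^d\le1$. Using (7),

$$|N_{K/\mathbb Q}(\xi)|\le1.01\,(C+1)/\kappa<2.$$

Thus $\xi$ is a unit.

**Step IV: descent to $F$.** Let $\eta=N_{K/F}(\xi)$, which is a unit of $F$. Its four images are the products of $\sigma(\xi)$ over the four cosets of $\mathrm{Gal}(K/F)$ in $G$. That subgroup contains $\iota$, so each of the other three cosets is a union of $d/8$ pairs $\{\rho_j,\iota\rho_j\}$ with $j\ge1$.

By (9), the three corresponding images lie in $(0,1)$, and any two of them satisfy

$$|\log(\eta'/\eta'')|\le\frac{3d}{2R}\le R^{-1/2}.$$

Also $|\eta|\le|\xi|\le dt$. Lemma 4 therefore gives

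$$(2+\log(dt))^{c_1}\ge R^{1/2}.$$

By (10), $2+\log(dt)\le2\log t\le(\log t)^2$. Hence $\log t\ge R^{1/(4c_1)}$, and (5) completes the proof. ∎

### 3.3 Existence of Zeros

**Lemma 8.** *There are arbitrarily large $t$ such that $f(t)\le-s^6$ and $|s|\ge1/t$. In particular, $f$ changes sign at arbitrarily large times.*

*Proof.* Take $u$ from Item 1 of Lemma 2. After replacing it by a sufficiently high power, we may assume that

$$4B^2u_1^{-2}+4\sum_{j=1}^{k-2}u_j^4u_{j+1}^{-2}\le\frac14.\tag{11}$$

Keep $d$ and $u$ fixed, and let $\lambda\to0$ along the sequence in Item 2 of Lemma 2. Write

$$\xi=uU_\lambda=\sum_mp_m\omega_m,\qquad t=\pi(p_0-\lambda).$$

In the notation of Lemma 1 we have $\phi_0=-2\pi\lambda$, and $\sigma(\xi)\sim\sigma(u)\lambda$ for $\sigma\ne\mathrm{id}$. Item 3 of that lemma gives $\Phi=O(\lambda)$. Items 1 and 2 then give

$$t\sim\frac\pi d\,u\lambda^{1-d},\qquad s\sim-2\pi\lambda,\qquad L_\sigma(t)\sim-2\pi\sigma(u)\lambda\quad(\sigma\ne\mathrm{id}).$$

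Consequently $t\to\infty$, $y_j\to u_j$, and $z_j\to1/u_j$, where $u_0=u$. We now take limits in (3).

- By (11), the first two terms together have limit at most $1/4$.
- The third term tends to $0$, since $y_jz_j\to1$ and $y_{k-1}$ is bounded.
- The fourth term is $O(\lambda^2)$, and the sixth is $O(\lambda)$.
- Since $t|s|^{d-1}z_0\to\kappa$, the fifth term tends to $(\kappa/C)^2\le9/16$.

Thus eventually $E(t)\le7/8$, and so $f(t)\le-C^2s^6/8\le-s^6$. Moreover $t|s|\to\infty$. By (4), $f$ is also positive at arbitrarily large times. ∎

This completes the proof of Theorem 5. The function $f$ has a trivial zero at the origin, which can be removed by adding one real characteristic root.

**Corollary 9.** *For $d$ and $B$ as in Theorem 5, let $T=\exp(B^{\,c\,2^{d/2}})$. In time polynomial in $d$ and $\log B$ one can construct:*

1. *an integer equation whose solution is positive on $[0,T)$ and changes sign at arbitrarily large times;*
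2. *a continuous-time Markov chain with integer rates and a rational initial distribution, and two of its states, such that the first state is strictly more probable than the second throughout $[0,T)$, but strictly less probable at arbitrarily large times.*

*Proof.* For Item 1 take $g=f+e^{-t}$. It is negative at all sufficiently large times supplied by Lemma 8, because there $f(t)\le-t^{-6}$.

Item 2 uses the standard splitting into positive and negative parts. Write $g$ as the first coordinate of $e^{At}v$, where $A$ is the companion matrix. Split $A=A^+-A^-$ and $v=v^+-v^-$ entrywise. For an integer $\mu$ exceeding all column sums of $A^++A^-$, the matrix

$$\begin{pmatrix}A^+&A^-\\A^-&A^+\end{pmatrix}-\mu I$$

has nonnegative off-diagonal entries and negative column sums. Adding an absorbing state makes it a rate matrix acting on column vectors. Start from the distribution $(v^+,v^-,0)/\|v\|_1$. The probabilities of the first states of the two blocks then differ by $e^{-\mu t}g(t)/\|v\|_1$. ∎

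## 4 Two Linearly Independent Frequencies

With $d=8$, Theorem 5 gives equations of fixed order whose first positive zero is doubly exponential in the input size. This already happens in rank two with repeated roots, a case just outside the reduction in [5].

We use the hardness family of [5] with a different weight on its first term. We choose the parameters so that its zeros correspond to solutions of a Pell equation with prime-power discriminant. The use of such equations to obtain very large least solutions appears in Lagarias [8].

**Theorem 10.** *For every $h\ge1$ there is an integer equation of order $9$, rank two, and size $O(h)$ whose solution is positive on $(0,2^{2^{h-1}}]$ and changes sign at arbitrarily large times.*

*Proof.* Let $\Delta=2^{2h+1}$ and $a=\sqrt\Delta$, and define

$$f(t)=300\Delta^2e^t(1-\cos t)+t(1-\cos at)+15\,\frac{\sin at}{a}.$$

This function solves the equation with characteristic polynomial

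$$(x-1)(x^2-2x+2)\,x^2\,(x^2+\Delta)^2,$$

and its initial values are integers of $O(h)$ bits.

Suppose that $t>0$ and $f(t)\le0$. The first two terms are nonnegative, and they cannot both vanish because $a$ is irrational. Hence $\sin at<0$, and we can write

$$t=2\pi q+\psi,\qquad at=2\pi p-\phi,\qquad p,q\in\mathbb Z,\quad|\psi|\le\pi,\quad0<\phi<\pi.$$

Comparing the second and third terms gives $\tan(\phi/2)\le15/(at)$, so $at\phi\le30$. Comparing the first and third terms gives $|\psi|\le e^{-t/2}/(2\Delta)$. Since $t>\pi/a>|\psi|$, both $p$ and $q$ are positive. Now

$$4\pi^2(p^2-\Delta q^2)=2at\phi+\phi^2+2\Delta t\psi-\Delta\psi^2\in(-2,71).$$

As $8\pi^2>71$ and $\Delta$ is not a square, we conclude that $p^2-\Delta q^2=1$.

Write $(3+2\sqrt2)^m=X_m+Y_m\sqrt2$. Then $(p,2^hq)=(X_m,Y_m)$ for some $m\ge1$. Every $X_m$ is odd, $Y_m\equiv2\pmod4$ for odd $m$, and $Y_{2m}=2X_mY_m$. Hence $2^h\mid Y_m$ forces $2^{h-1}\mid m$. It follows that $p\ge\frac12\,4^{2^{h-1}}$, and

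$$t\ge\pi p/a>2^{2^h-h}\ge2^{2^{h-1}}.$$

Conversely, let $(p,q)$ run through the infinitely many positive solutions of $p^2-\Delta q^2=1$, and put $t=2\pi q$. Then $at=2\pi p-\phi$ with $\phi=2\pi/(p+aq)$, so $at\phi\to2\pi^2$. Therefore

$$f(t)=\frac\phi a\big(\pi^2-15+o(1)\big),$$

which is eventually negative. Finally, $f$ is positive at every positive odd multiple of $\pi$. ∎

## 5 Hardness of the Bounded Continuous Skolem Problem

We now show that, unless P = NP, the conditional decision procedure of [5] cannot be improved to run in polynomial time, even at fixed order and in rank one. We reduce from the following problem [9].

**Theorem 11 (Manders–Adleman).** *Given positive integers $a,b,c$ in binary, it is NP-complete to decide whether $ax^2+by=c$ has a solution in nonnegative integers.*

**Theorem 12.** *For integer equations of rank one with all characteristic roots on the imaginary axis, it is NP-hard to decide the existence of a zero:*

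1. *in $[0,1]$, or in $[0,\infty)$, at order $11$;*
2. *in $[0,1]$, at order $15$ with simple roots.*

*Proof.* Given $a,b,c$, let $H$ be the maximum of $a$, $b$, $c$, and a sufficiently large absolute constant. Put $M=H^8$, and compute an integer $\mu$ within distance $1$ of $M/(2\pi)$. Define

$$X(t)=2\mu^2(1-\cos Mt),\qquad Y(t)=\begin{cases}\mu t&\text{for Item 1},\\ \mu\sin t&\text{for Item 2},\end{cases}$$

and

$$f(t)=4(aX+bY-c)^2+M(1-\cos M^2t)-1.$$

For Item 1, a characteristic polynomial is $x^3(x^2+M^2)^2(x^2+4M^2)(x^2+M^4)$. For Item 2, the roots are simple and equal to $0$ and $\pm i\nu$ for $\nu\in\{1,2,M-1,M,M+1,2M,M^2\}$. In both cases we obtain an integer equation in polynomial time.

For $t\ge0$, write

$$\frac{M^2t}{2\pi}=My+x+\varepsilon,\qquad x,y\in\mathbb Z,\quad y\ge0,\quad|x|\le M/2,\quad|\varepsilon|\le1/2.$$

Suppose that $x,y=O(H)$ and $\varepsilon=O(M^{-1/2})$, with absolute implied constants. Since $2\pi\mu/M=1+O(1/M)$, Taylor expansion gives $X=x^2+O(HM^{-1/2})$ and, for either definition, $Y=y+O(H/M)$. Thus

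$$aX+bY-c=ax^2+by-c+O(H^{-2}).\tag{12}$$

By the choice of $H$, the error is less than $1/2$ in absolute value.

If $(x,y)$ is a nonnegative solution of $ax^2+by=c$, then $x,y\le H$. The time $t=2\pi(My+x)/M^2$ lies in $[0,1]$, and $f(t)<0$ by (12). Since $f(\pi/M^2)>0$, there is a zero in $[0,1]$.

Conversely, suppose that $f(t)=0$ for some $t$ in the relevant interval. Then $M(1-\cos2\pi\varepsilon)\le1$, so $\varepsilon=O(M^{-1/2})$. Also $|aX+bY-c|\le1/2$. Both $X$ and $Y$ are nonnegative on that interval, so $X,Y\le2H$.

Since $X=2\mu^2\big(1-\cos(2\pi(x+\varepsilon)/M)\big)$, the bound on $X$ gives $x=O(H)$. The bound on $Y$ gives $t=O(H/M)$, and hence $y=O(H)$. So (12) applies and yields $|ax^2+by-c|<1$. This integer must vanish, and $(|x|,y)$ is a nonnegative solution. ∎

## References

1. P. Bacik, J. Ouaknine, and J. Worrell. On the complexity of the Skolem Problem at low orders. In *SODA*, 2026.
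2. A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.
3. P. C. Bell, J.-C. Delvenne, R. M. Jungers, and V. D. Blondel. The continuous Skolem-Pisot problem. *Theoretical Computer Science* 411, 2010. arXiv:0809.2189.
4. J. W. S. Cassels and H. P. F. Swinnerton-Dyer. On the product of three homogeneous linear forms and indefinite ternary quadratic forms. *Philosophical Transactions of the Royal Society A* 248, 1955.
5. V. Chonev, J. Ouaknine, and J. Worrell. On the Skolem Problem for continuous linear dynamical systems. In *ICALP*, 2016. arXiv:1506.00695.
6. J. D'Costa, E. Lefaucheux, E. Neumann, J. Ouaknine, and J. Worrell. Bounding the escape time of a linear dynamical system over a compact semialgebraic set. In *MFCS*, 2022. arXiv:2207.01550.
7. K. Dhanda and A. Haynes. Accumulation points of normalized approximations. arXiv:2310.00173.
8. J. C. Lagarias. On the computational complexity of determining the solvability or unsolvability of the equation $X^2-DY^2=-1$. *Transactions of the AMS* 260, 1980.
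9. K. L. Manders and L. Adleman. NP-complete decision problems for binary quadratics. *Journal of Computer and System Sciences* 16, 1978.
10. L. G. Peck. Simultaneous rational approximations to algebraic numbers. *Bulletin of the AMS* 67, 1961.
11. L. C. Washington. *Introduction to Cyclotomic Fields*, second edition. Springer, 1997.
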